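# The Bit Complexity of Deterministic Distributed Convex Optimization with Many Workers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $N$ workers holds a convex function from the unit ball of $\mathbb R^d$ to $[0,1]$. They communicate over a broadcast channel to minimize the average to accuracy $\varepsilon$. Let $\kappa$ be the condition number of the local functions, with $\kappa=\infty$ if they are merely convex, and let $\chi=\min\{\kappa,d\}$. For $N\ge\chi$ and $\exp(-d^{0.9})\le\varepsilon\le1/(16\chi)$, we prove that the optimal deterministic protocol uses
$$\Theta\big(Nd\,\log(2\chi)\,\log(1/\varepsilon)\big)$$
bits. The upper bound is a deterministic form of variance reduction. For general convex functions, with unrestricted local computation, it replaces the known $\tilde O(Nd^2)$ bits by $\tilde O(Nd+d^2)$. The lower bound allows arbitrary messages and a free downlink. It shows that the logarithmic word length of adaptive quantization cannot be avoided deterministically, although a randomized protocol avoids it when $\kappa\le N\le1/\varepsilon$.

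## 1. Introduction

When a model is trained over a large wireless network, transmission is often the dominant cost. Each device has a slow uplink, while the master node can reach all devices with one broadcast. The basic design question is how many bits each device must send.

We consider minimizing an average of $N$ convex functions of $d$ variables. Adaptive quantization shows that a fixed word length is compatible with linear convergence (De Sa et al., 2018; Magnússon et al., 2019). Our starting point is the work of Ghadikolaei and Magnússon (2020). They quantize the inner loop of the stochastic variance-reduced gradient method (SVRG) with about $\log_2(\kappa\sqrt d)$ bits per coordinate, where $\kappa$ is the condition number. They attribute the $\log_2\sqrt d$ term to the stochastic gradients. This raises two questions. Does the saving from variance reduction require randomness? And is the logarithmic word length necessary?

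The deterministic problem goes back to Tsitsiklis and Luo (1987), who proved a counting bound of order $d\log(1/\varepsilon)$ for two workers. Alistarh and Korhonen (2021) obtained a bound of order $Nd\log(1/\varepsilon)$ for point-to-point networks at high accuracy. Their deterministic method uses $O(Nd\kappa\log\kappa)$ bits to halve the error, and they left the dependence on $\kappa$ open. Without smoothness, the best broadcast bound we know is that of Ghadiri et al. (2024), building on Dong et al. (2022). It is $\tilde O(Nd^2)$ when every function depends on all coordinates.

Randomized variance reduction needs only $O(N+\kappa)$ quantized vectors per halving (Horváth et al., 2019), and it can be accelerated. He et al. (2023) give matching lower bounds for linear-span algorithms with prescribed compressors. When oracle calls are counted, no deterministic algorithm attains the variance-reduced rate (Woodworth and Srebro, 2016).

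We answer both questions for networks with $N\ge\min\{\kappa,d\}$, in the accuracy range stated in the abstract. Deterministic protocols can halve the error with an amortized $O(1)$ vectors per worker, even for nonsmooth functions that are not strongly convex. They need $\Theta(\log(2\min\{\kappa,d\}))$ bits per coordinate, per worker and per halving. No choice of messages improves this. Proving so requires an adaptive adversary, since randomized protocols do better on the same instances.

Section 2 describes the model and the algorithm. Section 3 states the results, and Section 4 concludes. All proofs are in the appendices.

*Notation:* We write $[N]=\{1,\dots,N\}$, $t_+=\max\{t,0\}$, and $\operatorname{avg}_i$ for $\frac1N\sum_{i\in[N]}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. Entropy $H$, mutual information $I$ and relative entropy $\mathrm{KL}$ are in nats. All implied constants are absolute.

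## 2. System Model

### 2.1 Problem Statement and Protocol Model

Let $\mathcal W\subset\mathbb R^d$ be a convex body, which is the unit ball unless stated otherwise. Worker $i$ holds $f_i$. The task is to output $\widetilde w\in\mathcal W$ with
$$f(\widetilde w)-f^\star\le\varepsilon,\qquad f=\operatorname{avg}_i f_i,\qquad f^\star=f(w^\star)=\min_{\mathcal W}f .$$
Throughout, $0<\varepsilon\le1/16$.

**Assumption 1.** Each $f_i$ is convex and continuous on $\mathcal W$, with values in $[0,1]$ there.

**Assumption 2.** Each $f_i$ is defined on $\mathbb R^d$, is $1/\kappa$-strongly convex, and has a $1$-Lipschitz gradient.

Assumption 1 is always in force. We write $\kappa=\infty$ when Assumption 2 is dropped. The workers know $\kappa$. Strong convexity is required of each local function, as in ridge-regularized logistic regression.

A *deterministic protocol* is a binary tree. At each internal node, a designated worker announces one bit that depends on its own function. Each leaf carries an output, which must be correct for every input that reaches it. The cost is the depth of the tree. Local computation is unrestricted, except that on quadratic inputs the bits are measurable functions of the coefficients.

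The inputs that reach a node form a product set. We call the members of its $i$th factor *consistent* with the node for worker $i$. Let $\mathsf B(N,d,\kappa,\varepsilon)$ be the least cost of a correct protocol.

A master can implement such a protocol at twice the cost by rebroadcasting every bit. Conversely, the master has no input, so its messages are determined by the uplink bits. Lower bounds on $\mathsf B$ therefore hold for the uplink alone, even with a free downlink.

### 2.2 Quantization and Polling

A Euclidean ball of radius $R$ in $\mathbb R^d$ contains a $\delta$-net of at most $(1+2R/\delta)^d$ points. Our quantizers send the index of a nearest point in such a net. The norm, center and radius are determined by earlier messages.

Random sampling of workers is replaced by the following procedure.

**Definition 1 (Poll).** Each worker has a private score $s_i\ge0$, and $q\in[N]$ is a public quota. In turn, worker $i$ announces $\lfloor s_i\rfloor$ ones followed by a zero. The poll stops, and is called *full*, as soon as $q$ ones have been announced. Let $k_i\le s_i$ be the number of ones announced by worker $i$.

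A poll costs at most $2N$ bits. If it is full, then $\sum_ik_i=q$. Otherwise,
$$\operatorname{avg}_i s_i\le2. \tag{1}$$

Both of our protocols keep a public lower model $\ell_i$ of each $f_i$. We write $\ell=\operatorname{avg}_i\ell_i$.

> **Algorithm 1: Polled lower models**
>
> Set $U\gets1$, choose any $\widetilde w\in\mathcal W$, and initialize the models. Repeat a prescribed number of times:
>
> 1. Set $r\gets U-\min_{\mathcal W}\ell$. Stop if $r\le0$.
> 2. All nodes compute a query point $w$ from $\ell$ and $U$.
> 3. Run a poll with scores based on the errors $e_i=f_i(w)-\ell_i(w)$.
> 4. If the poll is not full, set $\widetilde w\gets w$ and $U\gets U-r/2$.
> 5. If it is full, each worker with $k_i\ge1$ sends one quantized vector, which updates $\ell_i$.
>
> Return $\widetilde w$.

Appendices B and C specify the models, points and scores. The first version combines the center-of-gravity method (Levin, 1965) with one model per summand (Birge and Louveaux, 1988). The second is a greedy form of incremental lower-model minimization (Mairal, 2015). Letting only workers with stale information transmit is also the idea of lazy aggregation (Chen et al., 2018).

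## 3. Main Results

We begin with the limitation shared by all deterministic protocols.

**Proposition 1.** For all $N,d\ge1$, $\kappa\in[1,\infty]$ and $\exp(-d^{0.9})\le\varepsilon\le1/16$,
$$\mathsf B(N,d,\kappa,\varepsilon)=\Omega\Big(Nd\,\log\big(2\min\{N,\kappa,d,1/\varepsilon\}\big)\,\log(1/\varepsilon)\Big).$$
This holds even if all the $f_i$ are quadratic.

In the hard instances, a step of the iterate changes each local gradient far more than it changes their average. Rounding errors that are small for each worker can therefore determine the next search direction, provided they are aligned. The proof shows that an adversary can align what remains unknown, whatever the messages were, and can do so again at each of $\Omega(\log(1/\varepsilon))$ scales.

The next two results give the matching protocols.

**Proposition 2.** Under Assumption 1, on any convex body $\mathcal W$, there is a deterministic protocol of cost
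$$O\big(d(N+d)\log(2d)\log(1/\varepsilon)\big).$$

**Proposition 3.** Under Assumptions 1 and 2, on the unit ball, there is a deterministic protocol of cost
$$O\big((N\kappa+d(N+\kappa)\log(2\kappa))\log(\kappa/\varepsilon)\big).$$

Combining Proposition 1 with Proposition 3 when $\kappa\le d$, and with Proposition 2 otherwise, gives our main conclusion.

**Corollary 4.** Let $\chi=\min\{\kappa,d\}$. If $N\ge\chi$ and $\exp(-d^{0.9})\le\varepsilon\le1/(16\chi)$, then
$$\mathsf B(N,d,\kappa,\varepsilon)=\Theta\big(Nd\log(2\chi)\log(1/\varepsilon)\big).$$

In this range, the cost grows logarithmically with the condition number until $\kappa$ reaches $d$. Beyond that point, removing smoothness and strong convexity altogether costs only a constant factor.

For comparison, we record the randomized bound. It is essentially the result of Horváth et al. (2019), and we include a proof only to count every transmitted bit.

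**Proposition 5.** Under Assumptions 1 and 2, on the unit ball, let $\kappa\le N\le1/\varepsilon\le2^d$. A randomized protocol achieves expected error at most $\varepsilon$ with $O(Nd\log(1/\varepsilon))$ bits in expectation.

For example, let $N=\kappa=d$ and $\varepsilon=1/(16d)$. Deterministic protocols need $\Theta(d^2\log^2d)$ bits, while randomized ones need $O(d^2\log d)$. So randomness, when used suitably, is what removes the logarithmic word length.

With fewer workers, deterministic protocols attain the accelerated variance-reduced rate up to logarithms.

**Corollary 6.** If $\kappa<\infty$ and $N\le\min\{\kappa,d\}$, then
$$\mathsf B(N,d,\kappa,\varepsilon)=O\big(d\sqrt{N\kappa}\,\log(2N)\log^2(\kappa/\varepsilon)\big).$$

## 4. Conclusions

We determined the deterministic broadcast complexity of convex optimization up to a constant factor, for $N\ge\min\{\kappa,d\}$ and the accuracies in Corollary 4. The constants are large, and we report no experiments. Proposition 2 uses exact moments of log-concave densities, and we make no claim about its running time. We have not determined the exact order for $N<\min\{\kappa,d\}$ or for accuracies outside the stated range.

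## Appendix A. Proof of Proposition 1

The adversary tracks how much has been revealed about each input, in the spirit of simulation arguments in communication complexity (Raz and McKenzie, 1999). Its main move is to add Gaussian noise to each input and resample the input given the noisy version. For one worker, this is a step of the proximal sampler (Lee et al., 2021). We correlate the noise across workers. This preserves the transcript but moves the minimizer.

### A.1 The instances

First take $f_i(x)=\frac12\|x-a_i\|^2$ with $\|a_i\|\le2/5$. A protocol of cost $b$ has a leaf whose product set has relative volume at least $2^{-b}$. By the Brunn–Minkowski inequality, the minimizers $\operatorname{avg}_ia_i$ at this leaf fill at least a fraction $2^{-b/N}$ of the ball of radius $2/5$. All of them lie within $\sqrt{2\varepsilon}$ of the output. Hence
$$b\ge Nd\log_2\frac{2}{5\sqrt{2\varepsilon}}=\Omega(Nd\log(1/\varepsilon)).$$

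Put $m=\lfloor\min\{N,\kappa,d,1/\varepsilon\}^{1/100}\rfloor$. The last bound settles the case of bounded $m$, so assume that $m$ exceeds a large absolute constant. Below, $o(1)$ tends to zero as $m\to\infty$, uniformly in everything else.

We use only $m\lfloor d/m\rfloor\ge d/2$ coordinates and put the term $\frac12\|x\|^2$ alone on the others. So assume $d=mn$, with $m^{100}\le2d$. Set
$$a=m^{-1/8},\qquad \sigma=m^{-2},\qquad \eta=1/100,\qquad \tau=\eta/20,\qquad T=\lfloor10^{-6}Nd\ln m\rfloor .$$

Split the coordinates into $m$ blocks of size $n$, and assign blocks to workers cyclically. Let $P_i\in\mathbb R^{n\times d}$ select the block of worker $i$. Then
$$\big\|\operatorname{avg}_i mP_i^\top P_i-\mathrm{Id}\big\|\le m/N=o(1). \tag{2}$$
Call a vector *balanced* if each of its blocks has norm $m^{-1/2}$. Fix a balanced $z_0$.

The input of worker $i$ is a matrix $G_i\in\mathbb R^{n\times d}$ with $\|G_i\|\le3\sqrt d$. It defines
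$$F_i=\frac{a}{\sqrt n}G_i,\qquad B_i=\sqrt m\,P_i+F_i,\qquad A_i=B_i^\top B_i,$$
$$f_i(x)=\tfrac12\|B_ix\|^2+\tfrac12\|x\|^2+\langle z_0,x\rangle .$$
We have $\|F_i\|\le\sqrt m$ and $\|B_i\|\le2\sqrt m$. The rescaled functions $(f_i+1)/(5m)$ satisfy the assumptions, and the unconstrained minimizer lies in the unit ball. An $\varepsilon$-solution of the rescaled problem is within $\sqrt{10m\varepsilon}$ of it. We work with the unscaled functions.

### A.2 An entropy lemma

Let $\gamma$ be the standard Gaussian law on $\mathbb R^{n\times d}$. Let $\nu$ be a compactly supported law with bounded density, and let $y\in\mathbb R^n$ be a unit vector. For independent $G\sim\nu$, $V\sim\gamma$ and $u\sim\mathcal N(0,\mathrm{Id}_d)$, define
$$Z_s=G+\sigma V+s\,yu^\top,\qquad \Lambda(\nu,y)=H(Z_1)-H(Z_0)=I(u;Z_1).$$
Thus $\Lambda$ measures how easily a perturbation of the row direction $y$ can be detected.

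**Lemma 7.** Let $D=\mathrm{KL}(\nu\|\gamma)$.

(i) If $y$ is uniform on the sphere, then
$$\mathbb E_y\Lambda(\nu,y)\le \frac d2+\frac{D}{n\sigma^2},\qquad \mathbb E_y\|(\mathbb E_\nu G)^\top y\|^2\le\frac{2D}n .$$

(ii) If $\Pi$ is a finite-valued random variable and $\nu^\Pi$ is the law of $G$ given $\Pi$, then $\mathbb E\,\Lambda(\nu^\Pi,y)\le\Lambda(\nu,y)+I(G;\Pi)$.

(iii) Some $s\in[m^{-1/8},1]$ satisfies $\mathbb E\|\mathbb E[u\mid Z_s]\|^2\le8\Lambda(\nu,y)/\ln m$.

*Proof.* (i) For independent $X,Y,Y'$, data processing gives $I(Y;X+Y+Y')\le I(Y;X+Y)$, that is,
$$H(X+Y'+Y)-H(X+Y')\le H(X+Y)-H(X). \tag{3}$$
Fix an orthonormal basis $(y_k)$ of $\mathbb R^n$. Write $\sigma V=\sum_k\sigma y_ku_k^\top$ with independent standard Gaussian $u_k$. Add these terms to $G$ one at a time, and let $\iota_k$ be the $k$th increase in entropy.

The matrix $y_ku^\top$ is distributed as a sum of $\sigma^{-2}$ independent copies of $\sigma y_ku_k^\top$. When these copies are added to $Z_0$, each increases the entropy by at most $\iota_k$, by (3). Therefore
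$$\sigma^2\sum_k\Lambda(\nu,y_k)\le H(Z_0)-H(G)\le\mathbb E[-\ln\gamma(Z_0)]-H(G)=D+\frac{nd\sigma^2}2 .$$
Averaging over bases proves the first bound. The second follows from $\|\mathbb E_\nu G\|_F^2\le2D$, which is the variational formula for relative entropy applied to a linear function.

(ii) We have $H(Z_1\mid\Pi)\le H(Z_1)$ and $H(Z_0\mid\Pi)=H(Z_0)-I(Z_0;\Pi)\ge H(Z_0)-I(G;\Pi)$.

(iii) Let $p_s$ be the density of $Z_s$, and let $\psi=(\nabla\ln p_s(Z_s))^\top y$. De Bruijn's identity (Stam, 1959) gives $\frac{d}{ds}H(Z_s)=s\,\mathbb E\|\psi\|^2$. Gaussian integration by parts gives $\mathbb E[u\mid Z_s]=-s\psi$. Hence
$$\Lambda(\nu,y)=\int_0^1\mathbb E\|\mathbb E[u\mid Z_s]\|^2\,\frac{ds}s .$$
The interval $[m^{-1/8},1]$ has mass $(\ln m)/8$ under $ds/s$. ∎

### A.3 The adversary

Extend the protocol by announcing zeros after it stops. A *state of level $j$* consists of a node at depth $jT$, a point $x\in\mathbb R^d$, a balanced vector $z$, vectors $h_i$, and laws $\nu_i$ for the $G_i$. Put
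$$y_i=\sqrt m\,P_iz,\qquad \bar h=\operatorname{avg}_ih_i,\qquad \lambda=\|\bar h\|.$$
Each $y_i$ is a unit vector. We require:

- **(S1)** $\nu_i$-almost every $G_i$ is an admissible input, is consistent with the node, and satisfies $\|\nabla f_i(x)-h_i\|\le\lambda/m^2$.
- **(S2)** $\nu_i\le e^{D_i}\gamma$, where $\operatorname{avg}_iD_i\le100(j+1)d\ln m$.
- **(S3)** $|\langle z,\bar h\rangle|\ge\lambda/2>0$.
- **(S4)** $\operatorname{avg}_i\mathbb E\|F_iz\|^2\le\eta^2$, $\ \|\operatorname{avg}_i\mathbb EF_i^\top y_i\|\le\eta$, and $\operatorname{avg}_i\Lambda(\nu_i,y_i)\le16d$.

At level $0$, take $x=0$ and $z=h_i=z_0$, so that $\lambda=1$. Let $\nu_i$ be $\gamma$ conditioned on $\|G\|\le3\sqrt d$, an event of probability at least $1/2$. We may take $D_i=\ln2$. Also $\mathbb E\|F_iz\|^2\le2a^2$ and $\mathbb EF_i=0$. Rotation invariance and Lemma 7(i) give $\Lambda(\nu_i,y_i)\le d$. So this is a state.

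**Lemma 8.** From a state of level $j\le d^{0.9}$ one can construct a state of level $j+1$ with $\lambda'\ge\tau\lambda/8$. Its node is reached by two inputs whose minimizers are at least $\lambda/m^2$ apart.

*Proof.* **Step 1: choose the next $T$ bits.** Draw $G_i\sim\nu_i$ independently, and let $\Pi$ be the next $T$ bits. Given $\Pi$, the inputs are still independent, and each $\nu_i$ is conditioned on a set $\mathcal X_i$. This increases $D_i$ by $\ln(1/\nu_i(\mathcal X_i))$. The sum of these increases has mean $H(\Pi)\le T$.

Independence also gives
$$\sum_iI(G_i;\Pi)\le T,\qquad \mathbb E\|\operatorname{avg}_iF_i^\top y_i\|^2\le\eta^2+m/N\le2\eta^2 .$$
Use Lemma 7(ii) and Jensen's inequality, and apply Markov's inequality four times with factor $8$. There is a value of $\Pi$ for which $\operatorname{avg}_iD_i$ increases by at most $d\ln m$ and the conditional laws satisfy
$$\operatorname{avg}_i\mathbb E\|F_iz\|^2\le9\eta^2,\qquad\|\operatorname{avg}_i\mathbb EF_i^\top y_i\|\le4\eta,\qquad\operatorname{avg}_i\Lambda(\nu_i,y_i)\le8(16d+T/N). \tag{4}$$
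Fix this value. From now on, $\nu_i$ and $D_i$ refer to the conditional laws.

Choose a scale $s_i$ for each worker by Lemma 7(iii), and put $\delta_i^2=\mathbb E\|\mathbb E[u\mid Z_{s_i}]\|^2/d$. Then
$$\operatorname{avg}_i\delta_i^2\le64\cdot10^{-6}+o(1)\le10^{-4}. \tag{5}$$

**Step 2: choose the next point.** Let
$$M=\mathrm{Id}+\operatorname{avg}_i\mathbb EA_i,\qquad e=-M^{-1}\bar h,\qquad x'=x+e.$$
Since $M\succeq\mathrm{Id}$,
$$\|e\|^2+\operatorname{avg}_i\mathbb E\|B_ie\|^2=\bar h^\top M^{-1}\bar h\le\lambda^2. \tag{6}$$
Since $\bar h+Me=0$, every input satisfying (S1) obeys
$$\big\|\nabla f(x')-\operatorname{avg}_i(A_i-\mathbb EA_i)e\big\|\le\lambda/m^2. \tag{7}$$

Put $\xi_i=\langle y_i,B_ie\rangle$ and $S=\operatorname{avg}_i\mathbb E\xi_i$. By (2), (4) and (6), $|S-\langle z,e\rangle|\le(4\eta+o(1))\lambda$. Using $B_iz=y_i+F_iz$, we also have
$$-\langle z,\bar h\rangle=\langle z,Me\rangle=\langle z,e\rangle+S+\operatorname{avg}_i\mathbb E\langle F_iz,B_ie\rangle .$$
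The last term is at most $3\eta\lambda$ in absolute value. By (S3), $2|S|\ge(1/2-7\eta-o(1))\lambda$, so
$$|S|\ge\lambda/5. \tag{8}$$

**Step 3: resample with correlated noise.** Define
$$Q_i=\mathrm{Id}-P_i^\top P_i,\qquad\beta_i=\frac{as_i}{\sqrt n},\qquad\rho_i=\frac{\tau}{\beta_i\sqrt d}\le\tau m^{-1/4}.$$
Draw one vector $\zeta\sim\mathcal N(0,\mathrm{Id}_d)$. Given $\zeta$, do the following independently for each worker.

1. Draw independent $G_i\sim\nu_i$, $V_i\sim\gamma$ and $u_i\sim\mathcal N(\rho_iQ_i\zeta,\ \mathrm{Id}-\rho_i^2Q_i)$. Unconditionally, $u_i$ is standard Gaussian.
2. Form $Z_i=G_i+\sigma V_i+s_iy_iu_i^\top$.
3. With fresh randomness, draw $(G_i',V_i',u_i')$ from the law of $(G_i,V_i,u_i)$ given $Z_i$ alone.

Unconditionally, the two triples have the same law. In particular, $G_i'$ satisfies (S1) and is consistent with the new node. Primes on $F_i,B_i,A_i$ refer to $G_i'$. Both triples produce the same $Z_i$, so
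$$\Delta_i:=B_i'-B_i=\beta_iy_i(u_i-u_i')^\top+R_i,\qquad R_i=\frac{a\sigma}{\sqrt n}(V_i-V_i'). \tag{9}$$
The usual bound on the norm of a Gaussian matrix gives $(\mathbb E\|R_i\|^4)^{1/4}=O(m^{-3/2})$.

We now define a random candidate for the next state. Obtain $z'$ by scaling each block of $\zeta$ to norm $m^{-1/2}$. Since $\mathbb E(\|P_i\zeta\|-\sqrt n)^2\le2$,
$$\|z'-\zeta/\sqrt d\|_{L^2}^2\le2m/d,\qquad\|z'-Q_i\zeta/\sqrt d\|_{L^2}=o(1). \tag{10}$$
On input $G_i'$, the gradient of worker $i$ at $x'$ lies within $6m\lambda$ of $h_i$. Fix a $\tau\lambda/(8m^2)$-net of this ball with at most $m^{4d}$ points. Let $h_i'$ be the net point nearest to that gradient, and let $\nu_i'$ be the law of $G_i'$ given $(\zeta,h_i')$.

**Step 4: the new average gradient points along $\pm z'$.** Given $\zeta$, the vectors $A_i'e$ are independent and have norm at most $4m\lambda$. Their average is therefore within $4m\lambda/\sqrt N$ of its conditional mean in $L^2$.

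Let $X_i=(A_i'-A_i)e$. The matrix $A_i$ is independent of $\zeta$, and $\mathbb EX_i=0$. So (7), applied to the new inputs, yields
$$\bar h'=\operatorname{avg}_i\big(\mathbb E[X_i\mid\zeta]-\mathbb EX_i\big)+o(\lambda).$$
All error terms in this step are measured in $L^2$. By (9),
$$X_i=\Delta_i^\top B_ie+B_i'^\top\Delta_ie=\beta_i(u_i-u_i')\xi_i+o(\lambda).$$
Indeed, the terms containing $R_i$ are $O(\lambda/m)$. The remaining term, $\beta_iB_i'^\top y_i\langle u_i-u_i',e\rangle$, is $O(\lambda\sqrt{m/n})$, because $e$ is fixed and $u_i,u_i'$ are both standard Gaussian.

Since $\xi_i$ is independent of $(u_i,\zeta)$, the old noise contributes exactly
$$\beta_i\big(\mathbb E[u_i\xi_i\mid\zeta]-\mathbb E[u_i\xi_i]\big)=\tau\,(\mathbb E\xi_i)\,Q_i\zeta/\sqrt d .$$
By (6) and (10), these contributions average to $\tau Sz'+o(\lambda)$.

For the resampled noise, put
$$\phi_i(u_i)=\mathbb E[u_i'\xi_i\mid u_i]=\mathbb E\big[\,\mathbb E[u_i\mid Z_i]\,\xi_i\ \big|\ u_i\big].$$
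Conditional Cauchy–Schwarz and the independence of $\xi_i$ and $u_i$ give $\|\phi_i\|_{L^2}\le\delta_i\sqrt d\,\|\xi_i\|_{L^2}$.

Given $u_i$, the vector $\zeta$ is independent of $(u_i',\xi_i)$, so $\mathbb E[u_i'\xi_i\mid\zeta]=\mathbb E[\phi_i\mid\zeta]$. The coordinate pairs of $(u_i,\zeta)$ are independent Gaussian pairs with correlation $\rho_i$ or $0$. Conditioning on $\zeta$ therefore contracts centered functions of $u_i$ by a factor $\rho_i$ in $L^2$. This is the inequality of Gebelein (1941), and it follows from the Hermite expansion. Thus
$$\beta_i\big\|\mathbb E[u_i'\xi_i\mid\zeta]-\mathbb E[u_i'\xi_i]\big\|_{L^2}\le\tau\delta_i\|\xi_i\|_{L^2}.$$
Averaging over $i$ with (5) and (6) gives
$$\|\bar h'-\tau Sz'\|_{L^2}\le(\tau/100+o(1))\lambda. \tag{11}$$

**Step 5: the other conditions hold on average.** The density of $u_i$ given $\zeta$ is at most $(1-\rho_i^2)^{-d/2}e^{\|\zeta\|^2/2}$ times the standard Gaussian density. The same factor bounds the law of $G_i'$ given $\zeta$ relative to $\nu_i$. Hence $\nu_i'\ll\nu_i$ and $\nu_i'\le e^{D_i'}\gamma$, where
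$$D_i'-D_i=\frac{d+\|\zeta\|^2}2+\ln\frac1{\mathbb P(h_i'\mid\zeta)}\ge0,\qquad\mathbb E(D_i'-D_i)\le5d\ln m. \tag{12}$$
In particular, $\mathbb E\operatorname{avg}_iD_i'=O(d^{1.9}\ln m)$.

The law $\nu_i'$ depends only on $(Q_i\zeta,h_i')$. This pair is independent of $y_i'=P_i\zeta/\|P_i\zeta\|$, which is uniform on the sphere. So Lemma 7(i) applies. Since $n\sigma^2=d/m^5$ and $m^{100}\le2d$, it gives
$$\mathbb E\operatorname{avg}_i\Lambda(\nu_i',y_i')\le d,\qquad\mathbb E\big\|\operatorname{avg}_i(\mathbb E_{\nu_i'}F_i')^\top y_i'\big\|^2=o(1). \tag{13}$$

It remains to bound $F_i'z'$. By (10), replacing $z'$ with $\zeta/\sqrt d$ costs $o(1)$ in $L^2$. Write $F_i'=F_i+\Delta_i$ and use (9). By independence, $\|F_i\zeta/\sqrt d\|_{L^2}\le3a=o(1)$. The contribution of $R_i$ is also $o(1)$.

For the last term, write $\zeta=\rho_iQ_iu_i+\zeta_i$. Here $\zeta_i$ is centered, independent of $(u_i,u_i')$, and has covariance at most $\mathrm{Id}$. Using $\mathbb E\|u_i\|^4\le3d^2$,
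$$\frac{\beta_i}{\sqrt d}\,\|\langle u_i-u_i',\zeta\rangle\|_{L^2}\le\frac{\beta_i}{\sqrt d}\big(2\sqrt3\rho_id+2\sqrt d\big)=2\sqrt3\,\tau+o(1).$$
Therefore
$$\mathbb E\operatorname{avg}_i\mathbb E_{\nu_i'}\|F_i'z'\|^2\le13\tau^2. \tag{14}$$

**Step 6: fix the next state.** Displays (11)–(14) bound the means of five nonnegative random variables, where we square (11) and average (12) over $i$. By Markov's inequality, some outcome $(\zeta,h_1',\dots,h_N')$ makes each at most $16$ times its mean. Fix that outcome.

Conditions (S2) and (S4) follow, since $16\cdot13\tau^2\le\eta^2$. By (8),
$$\|\bar h'-\tau Sz'\|\le\tau\lambda/15\le\tau|S|/3 .$$
This gives (S3) and $\lambda'\ge\tau\lambda/8$. The resolution of the net then gives (S1).

Finally, we exhibit the two inputs. Under the product of the laws $\nu_i$ from Step 1, (7) gives
$$\|\nabla f(x')\|_{L^2}\le\lambda/m^2+4m\lambda/\sqrt N\le2\lambda/m^2.$$
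By strong convexity, some input at the new node has its minimizer within $2\lambda/m^2$ of $x'$. On the other hand, every input satisfying the new (S1) has $\|\nabla f(x')\|\ge\lambda'/2$. The gradient is $5m$-Lipschitz, so the minimizer of such an input is at least $\tau\lambda/(80m)\ge3\lambda/m^2$ from $x'$. ∎

### A.4 Completing the proof

Let $j=\lfloor\ln(1/\varepsilon)/(4\ln(8/\tau))\rfloor$, which is at most $d^{0.9}$. Apply Lemma 8 at levels $0,\dots,j$. This produces a node at depth $(j+1)T$ with two minimizers at distance at least
$$(\tau/8)^j/m^2\ge\varepsilon^{1/4}/m^2>2\sqrt{10m\varepsilon},$$
where the last inequality uses $\varepsilon\le m^{-100}$. No output is correct for both inputs, so the protocol has not stopped. Its cost exceeds $(j+1)T=\Omega(Nd\log m\log(1/\varepsilon))$. ∎

## Appendix B. Proof of Proposition 2

We use two standard facts.

- **(F1)** There is an absolute $c\in(0,1/2]$ such that every log-concave real variable $Y$ with $\mathbb EY\ge0$ and $\mathbb EY^2=1$ satisfies $\mathbb P(Y\ge2c)\ge2c$. Indeed, $\mathbb E|Y|$ is bounded below by moment comparison (Lovász and Vempala, 2007). Hence so is $\mathbb EY_+$, and the Paley–Zygmund inequality applies.
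- **(F2)** On a convex body in $\mathbb R^n$, an affine function stays within $n+1$ standard deviations of its mean under the uniform law (Kannan et al., 1995).

Set $A=2/c^2$, $K=\lceil6A+2\rceil$, $k=Kd$ and $q=\lceil N/d\rceil$. Each $\ell_i$ is a maximum of affine functions and is initially zero. Let $\mathcal L=\{x\in\mathcal W:\ell(x)<U\}$. We maintain
$$f(\widetilde w)\le U,\qquad\ell_i\le f_i\ \text{on }\mathcal L,\qquad\{f<U\}\subseteq\mathcal L. \tag{15}$$
The last two conditions survive lowering $U$. They also survive raising $\ell_i$ by an affine piece that is at most $f_i$ on the current $\mathcal L$. If $r\le0$, then (15) shows that $\widetilde w$ is optimal.

**The query and the scores.** Let
$$\varphi=(U-\ell)_+,\qquad\Phi=\int_{\mathcal W}\varphi^k,\qquad p=\varphi^k/\Phi .$$
The query point $w$ is the mean of the log-concave density $p$. It lies in the interior of $\mathcal L$.

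Contracting $\mathcal L$ towards a maximizer of $\varphi$ and using concavity gives, for $0<\theta\le1$,
$$\int_{\mathcal L}\varphi^{k+1}\ge\theta^d\int_{\mathcal L}\big((1-\theta)r+\theta\varphi\big)^{k+1}.$$
Equality holds at $\theta=1$. Differentiating there yields $(k+d+1)\mathbb E_p\varphi\ge(k+1)r$. With $\rho=r/K$, this implies $\mathbb E_p\ell\le U-r+\rho$.

The public numbers $J_i=\mathbb E_p\ell_i-\ell_i(w)$ are nonnegative by Jensen's inequality, and they satisfy $\operatorname{avg}_iJ_i\le\rho$. The scores are
$$s_i=(e_i/A-J_i)_+/\rho .$$

**If the poll is not full,** then (1) gives
$$f(w)\le\ell(w)+3A\rho\le U-r+(3A+1)\rho\le U-r/2 .$$
So the update preserves (15). It at least halves $\varphi$ pointwise, and hence at least halves $\Phi$.

**If the poll is full,** consider a worker with $k_i\ge1$. The public number $a_i=A(J_i+k_i\rho)$ is at most $e_i$. Let $t_i$ be a public supporting affine function of $\ell_i$ at $w$, and let $T_i$ be one of $f_i$. Define
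$$Y_i=(T_i-t_i)/\|T_i-t_i\|_{L^2(p)} .$$
The denominator is at least $\mathbb E_p(T_i-t_i)=e_i\ge a_i$. So $t_i+a_iY_i$ is a convex combination of $t_i$ and $T_i$, and it is at most $f_i$ on $\mathcal L$.

The density $p$ is a marginal of the uniform law on the convex body
$$\{(x,v)\in\mathcal W\times\mathbb R^k:\|v\|\le U-\ell(x)\}.$$
By (F2), every affine $Y$ satisfies $\sup_{\mathcal L}|Y|\le(d+k+2)\|Y\|_{L^2(p)}$.

The worker quantizes $Y_i$ to accuracy $c/(2(d+k+2))$ in the $(d+1)$-dimensional space of affine functions, with the $L^2(p)$ norm. This takes $O(d\log(2d))$ bits. Subtracting $c/2$ gives a public affine $\widehat Y_i$ with $Y_i-c\le\widehat Y_i\le Y_i$ on $\mathcal L$. The update
$$\ell_i\gets\max\{\ell_i,\ t_i+a_i\widehat Y_i\}$$
therefore preserves (15).

By (F1), $\widehat Y_i\ge c$ with $p$-probability at least $2c$. Before the update, $\ell_i-t_i$ is nonnegative with mean $J_i\le a_i/A$. It thus exceeds $ca_i/2$ with probability at most $c$. So there is a set $\mathcal E_i$ of probability at least $c$ on which $\ell_i$ rises by at least $ca_i/2\ge k_i\rho$.

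Let $X=q^{-1}\sum_ik_i\mathbf 1_{\mathcal E_i}$. Then $0\le X\le1$ and $\mathbb E_pX\ge c$, and $\ell$ rises by at least $\rho qX/N$. Since $\varphi\le r$, the new potential satisfies
$$\frac{\Phi'}{\Phi}\le\mathbb E_p\exp\Big(-\frac{k\rho q}{rN}X\Big)\le\mathbb E_pe^{-X}\le1-\frac c2 .$$

**The cost.** Initially $\Phi=\operatorname{vol}\mathcal W$, and each iteration multiplies $\Phi$ by at most $1-c/2$. Suppose that $U-f^\star\ge\varepsilon$. On $w^\star+\frac\varepsilon2(\mathcal W-w^\star)$ we have $f\le f^\star+\varepsilon/2$, so $\varphi\ge\varepsilon/2$ there by (15). Hence
$$\Phi\ge(\varepsilon/2)^{k+d}\operatorname{vol}\mathcal W .$$
This is impossible after $O(d\log(1/\varepsilon))$ iterations. Each iteration costs $O(N+qd\log(2d))=O((N+d)\log(2d))$ bits. ∎

## Appendix C. Proofs of Proposition 3 and Corollary 6

*Proof of Proposition 3.* Put $\mu=1/\kappa$. Each $\ell_i$ equals $\frac\mu4\|x\|^2$ plus an affine function. We maintain $\ell_i\le f_i$ on $\mathbb R^d$ and $f(\widetilde w)\le U$, so that $f(\widetilde w)-f^\star\le r$.

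Assumption 1 implies $\|\nabla f_i(0)\|\le1$. We may therefore start from $\ell_i(x)=\frac\mu4\|x\|^2-\kappa$, with $r=1+\kappa$. Choose
$$w=\arg\min_{\mathcal W}\ell,\qquad s_i=4e_i/r,\qquad q=\lceil N/(8\kappa)\rceil .$$

If the poll is not full, (1) gives $f(w)\le\ell(w)+r/2=U-r/2$. The update is valid and halves $r$.

Otherwise, consider a worker with $k_i\ge1$, and put $a_i=k_ir/4\le e_i$. The function $E_i=f_i-\ell_i$ is nonnegative and $\mu/2$-strongly convex, with a $1$-Lipschitz gradient. Hence $v_i=\nabla E_i(w)$ satisfies $\|v_i\|^2\le2e_i$.

Let $\theta_i=\sqrt{a_i/e_i}\le1$. The worker quantizes $\theta_iv_i$ in the ball of radius $\sqrt{2a_i}$. With $O(d\log(2\kappa))$ bits, it sends $\widehat v_i$ such that
$$\|\widehat v_i\|^2\le2a_i,\qquad\|\widehat v_i-\theta_iv_i\|^2\le\mu a_i/2 .$$
For every $x$,
$$\begin{aligned}E_i(x)\ge\theta_iE_i(x)&\ge\theta_ie_i+\langle\theta_iv_i,x-w\rangle+\frac{\theta_i\mu}4\|x-w\|^2\\&\ge\theta_ie_i-\frac{a_i}{2\theta_i}+\langle\widehat v_i,x-w\rangle\ \ge\ \frac{a_i}2+\langle\widehat v_i,x-w\rangle .\end{aligned}$$

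Add $\alpha=N/(8\kappa q)\le1$ times this last affine function to $\ell_i$. The model remains a minorant. Let $\Sigma=\sum a_i=qr/4$, summing over the transmitting workers. Then $\|\sum\widehat v_i\|^2\le2q\Sigma$. Since $\ell(x)\ge\ell(w)+\frac\mu4\|x-w\|^2$ on $\mathcal W$, the minimum of the model rises by at least
$$\frac{\alpha\Sigma}{2N}-\frac{2\alpha^2q\Sigma}{\mu N^2}=\frac r{128\kappa}.$$
Thus $O(\kappa\log(\kappa/\varepsilon))$ iterations suffice. Each costs $O(N+qd\log(2\kappa))$ bits. ∎

*Proof of Corollary 6.* Use the deterministic inexact accelerated proximal point method (Lin et al., 2015). It reaches accuracy $\varepsilon$ after $O(\sqrt{\kappa/N}\log(\kappa/\varepsilon))$ minimizations over $\mathcal W$ of
$$f(x)+\frac{\|x-y\|^2}{2N},$$
each to accuracy $(\varepsilon/\kappa)^{O(1)}$. The centers $y$ are public extrapolations of points of $\mathcal W$ and satisfy $\|y\|\le3$.

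After division by $9$, each subproblem satisfies Assumptions 1 and 2 with condition number $9N$. Since $N\le d$, Proposition 3 solves it with $O(Nd\log(2N)\log(\kappa/\varepsilon))$ bits. ∎

## Appendix D. Proof of Proposition 5

Set $\delta^2=\varepsilon^2/(8N)$. To encode $v$, send in unary the least integer $t\ge0$ with $2^t\delta\ge\|v\|$. Then round each coordinate without bias to a grid of spacing $2^t\delta/\sqrt d$. The result is a scaled integer vector of norm at most $2\sqrt d$, so the cost is $O(d+t)$ bits. It satisfies $\mathbb E\widehat v=v$ and $\mathbb E\|\widehat v-v\|^2\le\|v\|^2+\delta^2$.

Start from $w=0$ and $h_i=0$. At each step, announce a uniformly random worker $i$, who encodes $v=\nabla f_i(w)-h_i$. Then update
$$w\gets\operatorname{Proj}_{\mathcal W}\big(w-(\operatorname{avg}_jh_j+\widehat v)/13\big),\qquad h_i\gets h_i+\widehat v/2 .$$

Let
$$\Gamma=\operatorname{avg}_i\|h_i-\nabla f_i(w^\star)\|^2,\qquad R=\langle\nabla f(w)-\nabla f(w^\star),w-w^\star\rangle .$$
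Co-coercivity gives $\operatorname{avg}_i\|\nabla f_i(w)-\nabla f_i(w^\star)\|^2\le R$, and strong convexity gives $R\ge\|w-w^\star\|^2/\kappa$. Expanding squares yields
$$\mathbb E\|w'-w^\star\|^2\le\|w-w^\star\|^2-\frac{2R}{13}+\frac{5R+4\Gamma+\delta^2}{169},$$
$$\mathbb E\Gamma'\le\Big(1-\frac1{2N}\Big)\Gamma+\frac R{2N}+\frac{\delta^2}{4N}.$$

Since $\kappa\le N$, the quantity $\Psi=\|w-w^\star\|^2+16N\Gamma/169$ satisfies
$$\mathbb E\Psi'\le\Big(1-\frac1{13N}\Big)\Psi+\frac{\delta^2}{13}.$$
Gradients have norm at most $2$ on the ball, so initially $\Psi=O(N)$. After $O(N\log(N/\varepsilon))=O(N\log(1/\varepsilon))$ steps, $\mathbb E\Psi\le\varepsilon^2/4$, and the expected error is at most $\varepsilon$.

Throughout, $\mathbb E\|v\|^2=O(N)$. Each step therefore costs $O(d+\log(N/\varepsilon))=O(d)$ bits in expectation. ∎
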